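# On the Well-Posedness and Control of Dynamic Contact Problems with Generic Obstacles

Claude

*Autonomous unpublished manuscript*

We study frictionless dynamic contact of a two or three dimensional Kelvin–Voigt body with a rigid obstacle under the linearized, unregularized Signorini condition. The potential contact zone is a smooth patch near which the material is smooth. The gap function is continuous and tends to infinity at the edge of the patch. We prove that for a Baire generic gap function there is exactly one weak solution for all square integrable loads and initial velocities and all admissible initial displacements in $H^2$. For these obstacles the contact implicit Newmark scheme converges. So do the optimal values of time discretized control problems with a Tikhonov term, and their optimal controls converge strongly along subsequences.

**AMS MSC 2020:** 74M15, 74H25, 35L86, 49M25, 35B27

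**Keywords:** dynamic contact, generic uniqueness, homogenization, optimal control, time discretization

## 1 Introduction

This article is about a linearly viscoelastic body that hits a rigid obstacle without friction, and about the optimal control of its motion.

Müller and Schiela [12] treat this control problem after discretizing it in time by the contact implicit Newmark scheme of Kane et al. [9]. For a fixed step size they obtain a Lipschitz continuous control-to-state operator, optimal controls and, under a polyhedricity condition, strong stationarity. They leave open whether the time continuous problem has a control-to-state operator, and what happens when the step size tends to zero. The obstruction in both questions is uniqueness. If a control can produce several motions, the best of them might be one that the scheme never approaches.

Existence results for this model and its relatives are given, e.g., in [1, 10, 14, 15]. Uniqueness is known for the scalar wave equation on a half-space [11]. However, it fails for point masses driven by smooth forces [2, 16]. Stewart [19] showed that it also fails for convolution complementarity problems of the type that governs Kelvin–Voigt rods. One should therefore not expect uniqueness for every obstacle and every load. We know of no earlier uniqueness theorem for the present model that allows arbitrary impacts.

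Our aim is to answer both questions for generic obstacles. We assume that the potential contact zone is a smooth patch, that the possibly anisotropic material is smooth near it, and that the initial displacement lies in $H^2$. Among the continuous gap functions that become infinite at the edge of the patch, we find a dense $G_\delta$ set with the following properties.

- The weak solution is unique, simultaneously for all such initial displacements and all square integrable loads and initial velocities. No smallness, energy inequality or impact law is assumed.
- The Newmark scheme converges to this solution, uniformly on bounded sets of controls.
- For tracking type costs with a Tikhonov term, the discrete optimal values converge. The discrete optimal controls converge strongly, along subsequences, to optimal controls of the time continuous problem.

The set of obstacles does not depend on the load. This matters for control, since nothing makes an optimal load generic. The result does not decide uniqueness for a prescribed obstacle such as a plane.

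The proof rests on a mechanical effect. We cover a smooth obstacle with many low ridges of exponentially small width. The body then rests on the crests, and the material around them acts as a viscoelastic foundation without mass. We show that the limit problem on this foundation is uniquely solvable. Hence any two motions on a finely ridged obstacle are close, and Baire's theorem yields exact uniqueness.

Several of the tools are classical. Generic uniqueness by category goes back to Orlicz [13], and was proved for a bouncing point mass with a generic force in [5]. Constraints on sets of critical capacity were homogenized in [4, 6]. Scalar problems with dynamic boundary conditions are homogenized at the critical scale in [7], where a memory term appears, and, for conditions of Signorini type, in [8]. We also use Skorokhod's reflection formula [18], a frequency splitting in the manner of Brézis and Gallouët [3], and an Osgood argument as in Yudovich [20].

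**Structure.** *Section 2* describes the model and the space of obstacles. *Section 3* shows that limits of exact or discrete solutions are solutions. *Section 4* homogenizes the ridged obstacles and proves uniqueness for the limit problem. *Section 5* derives the two main results, Theorems 5.2 and 5.3. *Section 6* lists what remains open.

**Notation and Preliminaries.** Let $I=[0,T]$, and let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_D,\Gamma_N,\Gamma_C$ with $\operatorname{dist}(\Gamma_D,\Gamma_C)>0$. We put $H=L^2(\Omega,\mathbb R^n)$, with scalar product $(\cdot,\cdot)$, and $V=\{v\in H^1(\Omega,\mathbb R^n): v=0\text{ on }\Gamma_D\}$. Further,

$$Y=H^1(I,V)\cap W^{1,\infty}(I,H),\qquad X=C(I,V)\cap H^1(I,H),\qquad W=L^2(I,V)\cap H^1(I,H).$$

Trace operators are omitted, and we use the standard inequality

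$$\|v\|_{L^2(\Gamma)}^2\le C\|v\|_H\|v\|_V. \tag{1.1}$$

Subsequences are not relabeled, and $o(1)$ refers to $j\to\infty$.

## 2 Dynamic Contact with a Continuous Obstacle

This section fixes the assumptions on the body, the class of obstacles and the notion of solution.

### 2.1 Modeling and Gap Functions

Elasticity and viscosity are described by

$$a(y,v)=\int_\Omega\mathbb E\nabla y:\nabla v,\qquad b(y,v)=\int_\Omega\mathbb V\nabla y:\nabla v.$$

The following is assumed throughout.

**Assumption 2.1.**

1. *The tensors $\mathbb E,\mathbb V$ are bounded, measurable and symmetric as operators on matrices. The forms $a,b$ are coercive on $V$.*
2. *$\Gamma_C$ is relatively open in $\Gamma$. Near each of its points, $\Gamma$ is $C^\infty$ and the tensors are $C^\infty$ up to the boundary. Moreover, $\Gamma_C$ is diffeomorphic to a bounded open set $D\subset\mathbb R^{n-1}$.*
3. *The contact normal $\nu$ is a $C^\infty$ unit vector field on $\Gamma_C$ with a Lipschitz extension $\bar\nu$ to $\overline\Omega$.*

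The contact normal need not be the geometric normal. After multiplication by a cutoff function, $\bar\nu\in V$.

Let $\Psi$ be the set of continuous gap functions $\psi:\Gamma\to[0,\infty]$ with $\psi=\infty$ outside $\Gamma_C$. We write

$$\theta=\frac1{1+\psi},\qquad \operatorname{dist}(\psi,\tilde\psi)=\max_\Gamma|\theta-\tilde\theta|.$$

Then $\Psi$ is a complete metric space. Convergence in $\Psi$ means uniform convergence of $\min\{\psi,M\}$ for every finite $M$. The admissible displacements form the set

$$K_\psi=\{v\in V: v\cdot\nu\le\psi\text{ a.e. on }\Gamma_C\}=\{v\in V:\theta\,(v\cdot\nu+1)\le1\text{ a.e. on }\Gamma_C\}.$$

For continuous gaps this agrees with the quasi everywhere formulation of [12]. We call $z\in W$ *admissible* if $z(t)\in K_\psi$ for almost all $t$.

The data $\mathbf d=(y_{ini},v_{ini},f_\Omega,f_N)$ belong to the Hilbert space

$$\mathcal D=\big(V\cap H^2(\Omega,\mathbb R^n)\big)\times H\times L^2(I,H)\times L^2(I,L^2(\Gamma_N,\mathbb R^n)).$$

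We set $\langle f,v\rangle=(f_\Omega,v)+\int_{\Gamma_N}f_N\cdot v$ and always require $y_{ini}\in K_\psi$. Weak convergence in $\mathcal D$ implies convergence of $y_{ini}$ in $V$ and in $C(\overline\Omega,\mathbb R^n)$.

### 2.2 Weak Solutions

Abbreviate

$$c(y,\phi)=\int_0^T a(y,\phi)+b(\dot y,\phi)\,dt.$$

The contact force associated with $y\in Y$ and $\mathbf d$ is the residual $\lambda\in W^*$ given by

$$\langle\lambda,\phi\rangle=\int_0^T\langle f,\phi\rangle+(\dot y,\dot\phi)\,dt-c(y,\phi)+(v_{ini},\phi(0)). \tag{2.1}$$

**Definition 2.2** (Weak Solution). An admissible $y\in Y$ with $y(0)=y_{ini}$ is a *weak solution* for $(\psi,\mathbf d)$ if

$$\langle\lambda,\varphi\,(z-y)\rangle\le0 \tag{2.2}$$

for all admissible $z\in W$ and all $0\le\varphi\in C^1(I)$ with $\varphi(T)=0$.

This is the hyperbolic variational inequality of [12, Sec. 2.2] after an integration by parts in time, so every solution in the sense of [12] is a weak solution. Taking $z=y-\phi$ gives

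$$\langle\lambda,\varphi\phi\rangle\ge0\qquad\text{if }\phi\in W\text{ and }\phi\cdot\nu\ge0\text{ a.e. on }I\times\{\psi<\infty\}. \tag{2.3}$$

We often use the weight $\varphi_0(t)=T-t$. For $w\in H^1(I,V)$ it satisfies

$$c(w,\varphi_0w)\ge\frac12\int_0^Tb(w,w)\,dt-\frac T2\,b(w(0),w(0)). \tag{2.4}$$

## 3 Semi-Discretization and Passage to the Limit

Convergence of subsequences of a time-stepping scheme is also the subject of [1], whose proof is questioned in [12]. We give an independent proof, which allows the obstacle to vary.

### 3.1 Time-Stepping Scheme

Let $\tau=T/N$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$, and let $f^k$ be the mean of $f$ over $I_k$. Starting from $(y^0,v^0)=(y_{ini},v_{ini})$, the scheme of [9, 12] determines $y^k\in K_\psi$ and $v^k\in H$ from

$$
\begin{gathered}
y^k-y^{k-1}=\tfrac\tau2(v^k+v^{k-1}),\\
(v^k-v^{k-1},z-y^k)+\tfrac\tau2a(y^k+y^{k-1},z-y^k)+b(y^k-y^{k-1},z-y^k)\ge\tau\langle f^k,z-y^k\rangle
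\end{gathered}\tag{3.1}
$$

for all $z\in K_\psi$. Eliminating $v^k$ leaves a coercive variational inequality, which has a unique solution. We denote the piecewise linear interpolants by $y_\tau,v_\tau$ and call $y_\tau$ the *discrete solution*. We also put $\underline v_\tau=v^{k-1}$ on $I_k$.

**Lemma 3.1** (A Priori Bounds). *With $C$ independent of $\tau$ and $\psi$,*

$$\|y_\tau\|_Y+\|v_\tau\|_{L^\infty(I,H)}+\|\dot v_\tau\|_{L^2(I,H^{-1})}\le C\|\mathbf d\|_{\mathcal D}.$$

*Proof.* Put $E^k=\frac12\|v^k\|_H^2+\frac12a(y^k,y^k)$. The choice $z=y^{k-1}$ gives

$$E^k-E^{k-1}+\int_{I_k}b(\dot y_\tau,\dot y_\tau)\le\int_{I_k}\langle f,\dot y_\tau\rangle.$$

Summation and coercivity bound the first two terms. The third bound follows from $z=y^k\pm v$ with $v\in H_0^1(\Omega,\mathbb R^n)$. ∎

### 3.2 Limits of Solutions

Let $\psi_j\in\Psi$ and $\mathbf d_j\rightharpoonup\mathbf d$ in $\mathcal D$. We consider two kinds of sequences:

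- (a) weak solutions $y_j$ for $(\psi_j,\mathbf d_j)$ that are bounded in $Y$;
- (b) discrete solutions $y_j$ for $(\psi_j,\mathbf d_j)$ with step sizes $\tau_j\to0$.

In both cases $\lambda_j$ denotes the residual (2.1) of $y_j$ and $\mathbf d_j$. These residuals are bounded in $W^*$.

**Lemma 3.2** (Compactness). *There is a $y\in Y$ with $y(0)=y_{ini}$ such that, along a subsequence,*

$$y_j\rightharpoonup y\ \text{ in }H^1(I,V),\qquad y_j\to y\ \text{ in }H^1(I,H). \tag{3.2}$$

*In case (b), also $\underline v_{\tau_j}\rightharpoonup\dot y$ in $L^2(I,H)$. If $\phi_j$ is bounded in $L^2(I,V)$ and tends to zero in $H^1(I,H)$, then*

$$\langle\lambda_j,\phi_j\rangle=-c(y_j-y,\phi_j)+o(1). \tag{3.3}$$

*Proof.* Boundedness gives the weak convergence. In case (a), testing with $z=y_j\pm v$, $v\in H_0^1$, bounds $\ddot y_j$ in $L^2(I,H^{-1})$. The Aubin–Lions lemma [17] then gives (3.2).

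In case (b), Lemma 3.1 and the Arzelà–Ascoli theorem make $v_{\tau_j}$ relatively compact in $C(I,H^{-1})$. Both $\dot y_j$ and $\underline v_{\tau_j}$ differ from it by $O(\tau_j)$ in $L^2(I,H^{-1})$, so both converge to $\dot y$ in that space. Since $\dot y_j$ is bounded in $L^2(I,V)$, Ehrling's lemma gives its convergence in $L^2(I,H)$.

For (3.3), note that $c(y,\phi_j)\to0$ by weak convergence. The load, inertia and initial terms in (2.1) tend to zero by the strong convergence of $\phi_j$ and (1.1). ∎

**Theorem 3.3** (Closedness). *If in addition $\psi_j\to\psi$ in $\Psi$, then $y$ is a weak solution for $(\psi,\mathbf d)$, and the subsequence converges to $y$ in $X$. In particular, every pair $(\psi,\mathbf d)$ has a weak solution with $\|y\|_Y\le C\|\mathbf d\|_{\mathcal D}$.*

*Proof.* The traces converge by (1.1), so $y$ is admissible for $\psi$. We claim that

$$\limsup_j\,\langle\lambda_j,\varphi(z-y_j)\rangle\le0 \tag{3.4}$$

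for all $z,\varphi$ as in Definition 2.2. The functions

$$z-(z\cdot\bar\nu-M)^+\bar\nu-M^{-1}\bar\nu$$

tend to $z$ in $W$ as $M\to\infty$. Their normal traces are at most $\min\{\psi,M\}-M^{-1}$, so each of them is admissible for $\psi_j$ when $j$ is large. As $\lambda_j$ is bounded, we may assume that $z$ itself has this property. This settles case (a).

In case (b), let $z^k$ be the mean of $z$ over $I_k$, let $z^0=z^1$, and put $\phi^k=\varphi(t_k)(z^k-y^k)$. Let $\hat\phi$ be the piecewise linear interpolant of these values, and let $\bar\phi=\phi^k$ on $I_k$. Test (3.1) with $z^k$, multiply by $\varphi(t_k)$ and sum by parts. Since $\phi^N=0$,

$$\int_0^T\langle f_j,\bar\phi\rangle+(\underline v_{\tau_j},\partial_t\hat\phi)\,dt-c(y_j,\bar\phi)+(v_{ini,j},\phi^0)\le0.$$

Here $\bar\phi-\varphi(z-y_j)\to0$ in $L^2(I,V)$. By (3.2), both $\hat\phi$ and $\varphi(z-y_j)$ converge to $\varphi(z-y)$ in $H^1(I,H)$. Together with $\underline v_{\tau_j}\rightharpoonup\dot y$, this proves (3.4).

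Now choose $z=y$ and $\varphi=\varphi_0$. By (3.3) and (2.4), $y_j\to y$ in $L^2(I,V)$. Interpolation with the bound in $H^1(I,V)$ gives convergence in $C(I,V)$. All terms in (3.4) therefore converge, which yields (2.2). The last assertion follows from Lemma 3.1. ∎

## 4 Homogenization of Ridged Obstacles

In this section we fix $R\ge1$, $\varepsilon>0$ and a gap function $\psi$ whose $\theta$ is smooth with compact support in $\Gamma_C$. We identify $\Gamma_C$ with $D$.

Choose an open set $D'\Subset D$ and $\gamma\in C_c^\infty(D')$ with $0\le\gamma\le1$ and $\gamma=1$ on $\operatorname{supp}\theta$. A collar of $D'$ in $\overline\Omega$ has smooth coordinates $x=(x',x_n)\in D'\times[0,\delta_0)$, where $x_n$ is the distance to the boundary. Let $\eta\in C_c^\infty([0,\delta_0))$ be a function of $x_n$ that equals one near zero.

In the collar we represent vector fields in a smooth orthonormal frame that is independent of $x_n$ and has $\nu$ as its last vector. For $n=3$ such a frame exists because oriented plane bundles over open planar sets are trivial. Derivatives and translations act on the components, and $v_\nu$ denotes the last component. If $v$ is supported in the collar, then

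$$a(y,v)=\int\mathbb A\nabla y:\nabla v\,dx+\dots,\qquad b(y,v)=\int\mathbb B\nabla y:\nabla v\,dx+\dots$$

The omitted terms contain at most one gradient. All coefficients are smooth, as is the density of $(\cdot,\cdot)$, and $\mathbb A,\mathbb B$ are symmetric.

### 4.1 The Ridges

For a stiffness $\kappa>0$ and $j\in\mathbb N$, put $L=j/(2\kappa)$ and

$$\beta_j(x_1)=\frac1L\operatorname{arcosh}\max\big\{1,\ e^L|\sin(jx_1/2)|\big\},\qquad\omega_j=1-\beta_j.$$

The function $\beta_j$ is continuous, even and $2\pi/j$-periodic, with $0\le\beta_j\le1+L^{-1}\log2$. We call its zero set the *crests*. The ridged obstacles are

$$\psi_j=\psi+\frac{\varepsilon\beta_j}{\theta},\qquad\text{that is,}\qquad\theta_j=\frac{\theta}{1+\varepsilon\beta_j}. \tag{4.1}$$

They belong to $\Psi$, and $\operatorname{dist}(\psi_j,\psi)\le2\varepsilon$ for large $j$. Their contact condition reads

$$\theta\,(v_\nu+1)\le1+\varepsilon\beta_j. \tag{4.2}$$

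**Lemma 4.1** (Equilibrium Pressure). *There is a $2\pi/j$-periodic function $0\le\sigma_j\in L^{4/3}_{loc}(\mathbb R)$ of mean one that vanishes off the crests, such that, in the sense of distributions,*

$$\omega_j=2\sum_{m\ge1}\hat\omega_m\cos(jmx_1),\qquad\kappa(\sigma_j-1)=2\sum_{m\ge1}jm\,\hat\omega_m\cos(jmx_1).$$

*Moreover, $2\sum_{m\ge1}jm\,\hat\omega_m^2=\kappa$.*

*Proof.* Let $\Xi(z)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, evaluated at $w=e^L\sin(z/2)$. It is $2\pi$-periodic and harmonic for $\operatorname{Im}z>0$, and $\Xi(jx_1)=L\beta_j(x_1)$.

As $\operatorname{Im}z\to\infty$, we have $\Xi-\frac12\operatorname{Im}z\to L$. Thus $\Xi-\frac12\operatorname{Im}z$ is the bounded harmonic extension of its boundary values, and $\beta_j$ has mean one.

On the real axis, $\sigma=2\,\partial\Xi/\partial\operatorname{Im}z$ equals $e^L|\cos(z/2)|(1-w^2)^{-1/2}$ where $|w|<1$, and zero where $|w|>1$. The gradient of $\Xi$ has only inverse square root singularities, so this also holds in the sense of distributions. Put $\sigma_j(x_1)=\sigma(jx_1)$. Differentiating the Fourier series of the harmonic extension gives the second formula.

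Finally, $\omega_j\sigma_j=\sigma_j$, so $\kappa(\sigma_j-1)\omega_j$ has mean $\kappa$. Parseval's identity with Abel summation gives the last claim. ∎

Let $Z=H^1((0,\infty),\mathbb C^n)$. For $\zeta\in Z$ define

$$(\mathcal C_j\zeta)(x_1,x_n)=2\operatorname{Re}\sum_{m\ge1}\hat\omega_me^{ijmx_1}\zeta(jmx_n).$$

Write $[F]^2$ for the mean of $\int_0^\infty|F|^2dx_n$ over a period in $x_1$. By Lemma 4.1,

$$[\nabla\mathcal C_j\zeta]^2=\kappa\|\zeta\|_Z^2,\qquad[\mathcal C_j\zeta]^2\le\frac\kappa{j^2}\|\zeta\|_Z^2,\qquad[1_{x_n>\delta}\nabla\mathcal C_j\zeta]^2\le\kappa\|\zeta\|^2_{H^1(j\delta,\infty)}. \tag{4.3}$$

The scalar profile $e^{-s}$ yields the harmonic extension $\bar\omega_j$ of $\omega_j$. Hence

$$\xi_j=\gamma\eta\,\bar\omega_j\,\nu$$

is bounded in $V$, tends to zero in $H$ and has normal trace $\gamma\omega_j$. For scalar $v\in H^1$ supported in the collar, Green's formula gives

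$$\Big|\int(\sigma_j-1)v\,dx'\Big|=\frac1\kappa\Big|\int\nabla\bar\omega_j\cdot\nabla v\,dx\Big|\le C\kappa^{-1/2}\|\nabla v\|_{L^2}, \tag{4.4}$$

with $C$ independent of $j$ and $\kappa$. The first integral exists because traces lie in $L^4$.

### 4.2 A Uniform Bound for the Penetration

Suppose that, along a sequence $j\to\infty$, the functions $y_j$ are weak solutions for the obstacles (4.1) and data $\mathbf d_j\rightharpoonup\mathbf d$. Suppose also that $\|y_j\|_Y\le R$, $\|\mathbf d_j\|_{\mathcal D}\le R$, and that (3.2) holds. We then call $y$ a *ridge limit* with data $\mathbf d$. The next lemma shows that stiff ridges keep the body away from the valleys between them.

**Lemma 4.2** (Penetration). *There is a $\kappa$, depending on $\theta,R,\varepsilon$, with the following property. For every ridge limit, the function $g=\theta(y_\nu+1)$, extended by zero, is continuous on $I\times\mathbb R^{n-1}$, vanishes wherever $\theta$ does, and satisfies*

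$$g(0,\cdot)\le1,\qquad g\le1+\varepsilon/2.$$

*Proof.* All constants in this proof are independent of $j$, $\kappa$ and $\varepsilon$.

*Step 1: Tangential differences.* Let $h\in\mathbb R^{n-1}$ be small with $h_1\in(2\pi/j)\mathbb Z$. Put $\Delta_hv=v(\cdot+h)-v$ and

$$\vartheta=\theta\eta,\qquad q=\Delta_h\big(\vartheta(y_j+\nu)\big),\qquad\phi=-\vartheta\,\Delta_{-h}q.$$

Let $g_j=\theta(y_{j,\nu}+1)$. On the boundary, $z=y_j+\phi/2$ satisfies

$$\theta(z_\nu+1)=(1-\theta^2)\,g_j+\frac{\theta^2}2\big(g_j(\cdot+h)+g_j(\cdot-h)\big).$$

This is a convex combination, and the right side of (4.2) is invariant under the shift by $h$. So $z$ is admissible and $\langle\lambda_j,\varphi\phi\rangle\le0$.

For $v\in V$ we have

$$|b(v,\vartheta\Delta_{-h}q)-b(\Delta_h(\vartheta v),q)|\le C|h|\,\|v\|_V\|q\|_V, \tag{4.5}$$

and likewise for $a$. Indeed, moving $\vartheta$ to the first argument produces terms in which $v$ or $\Delta_{-h}q$ is undifferentiated. In each of them we place the difference operator on the undifferentiated factor and gain $|h|$. Moving $\Delta_{-h}$ to the first argument then produces only differences of coefficients. In the same way,

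$$|(\dot y_j,\dot\phi)|\le C|h|^2\|\dot y_j\|_V^2,\qquad\|\phi\|_H\le C|h|\,\|q\|_V.$$

Moreover, $\phi$ vanishes on $\Gamma_N$, and $\|\Delta_h(\vartheta\nu)\|_V\le C|h|$. The $H^2$ bound for the initial displacement gives $\|q(0)\|_V\le C|h|$.

Let $\varphi$ run through nonincreasing approximations of $1_{[0,t]}$. Using (4.5), $a(q,q)\ge0$ and $\|y_j\|_Y\le R$, we find

$$\tfrac12b(q(t),q(t))\le C|h|^2+C|h|\,\|q\|_{C(I,V)}.$$

Thus $\|q\|_{C(I,V)}\le C|h|$.

*Step 2: Continuity.* The permitted shifts become dense as $j\to\infty$. Weak lower semicontinuity and the trace theorem give $\|\Delta_hg(t)\|_{H^{1/2}}\le C|h|$ for all small $h$ and all $t$. Hence $g(t)$ is bounded in $H^{3/2}(\mathbb R^{n-1})\hookrightarrow C^{0,1/2}$, where we use $n\le3$. Since also $g\in C(I,H^{1/2})$, interpolation shows that $g$ is continuous.

Suppose $\theta(x_0')=0\ne g(t,x_0')$. Then $|y_\nu(t)+1|$ dominates a positive multiple of $|x'-x_0'|^{-1}$ near $x_0'$, which contradicts square integrability.

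On the crests, $g_j(0)\le1$. The crests become dense and $g_j(0)$ converges uniformly, so $g(0)\le1$.

*Step 3: The upper bound.* Let $\rho_s\ge0$ be a standard mollifier of small radius $s$, centered at a point of $\operatorname{supp}\theta$. As $g_j\le1$ on the crests, (4.4) gives

$$\int\rho_s(g_j-1)\,dx'\le-\int(\sigma_j-1)\rho_s(g_j-1)\,dx'\le C\kappa^{-1/2}s^{-n}$$

at every time. Let $j\to\infty$ and use the Hölder bound to obtain

$$g-1\le C\big(s^{1/2}+\kappa^{-1/2}s^{-n}\big).$$

Choose first $s$ small and then $\kappa$ large. ∎

This value of $\kappa$ is fixed from now on, and constants may depend on it.

### 4.3 The Effective Contact Law

For $x'\in D'$ define a Hermitian form on $Z$ by

$$b_{x'}(\zeta,\tilde\zeta)=\int_0^\infty\mathbb B(x',0)\nabla_*\zeta:\overline{\nabla_*\tilde\zeta}\,ds,\qquad\nabla_*\zeta=i\zeta\otimes e_1+\zeta'\otimes e_n,$$

and define $a_{x'}$ likewise. The form $b_{x'}$ is coercive. To see this, insert $\rho(x')e^{i\mu x_1}\zeta(\mu x_n)$ into the complexified coercivity inequality for $b$, where $\rho\in C_c^\infty(D')$ and $\zeta$ has bounded support. Divide by $\mu$, let $\mu\to\infty$, and then concentrate $\rho$.

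Let $\mathcal A,\mathcal B$ be the self-adjoint operators on $Z$ that represent these forms. They depend smoothly on $x'$. Let $\ell\in Z$ represent the functional $\zeta\mapsto\zeta_\nu(0)$. For real $P\in C(I)$ consider the cell problem

$$\mathcal B\zeta(t)+\int_0^t\mathcal A\zeta(s)\,ds=\kappa^{-1}P(t)\,\ell. \tag{4.6}$$

By variation of constants, the boundary value $\zeta(t)_\nu(0)$ of its solution is

$$(\mathcal GP)(t)=G(0)P(t)+\int_0^t\dot G(t-s)P(s)\,ds,\qquad G(t)=\kappa^{-1}\big(e^{-t\mathcal B^{-1}\mathcal A}\mathcal B^{-1}\ell,\ell\big)_Z.$$

The kernel $G$ is smooth in $(t,x')$, and $G(0)>0$. It is real because all operators $(\mathcal B^{-1}\mathcal A)^m\mathcal B^{-1}$ are self-adjoint. Mechanically, $\mathcal GP$ is the indentation made by the crests when they have transmitted the impulse $P$.

**Lemma 4.3** (Contact Law). *Let $x'\in\operatorname{supp}\theta$ and $r\in C(I)$ with $r(0)\le0$. The equation*

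$$G(0)P(t)=\max_{0\le s\le t}\Big(r(s)-\int_0^s\dot G(s-s')P(s')\,ds'\Big)^+$$

*has a unique solution $P=\mathcal P[r]\in C(I)$. It depends continuously on $(x',r)$, is nondecreasing, and vanishes if $r\le0$. Furthermore,*

$$P(0)=0,\qquad\mathcal GP\ge r,\qquad\int_I(\mathcal GP-r)\,dP=0, \tag{4.7}$$

*and, uniformly in $x'$ and $t$,*

$$\max_{[0,t]}|\mathcal P[r]-\mathcal P[\tilde r]|\le C\max_{[0,t]}|r-\tilde r|. \tag{4.8}$$

*Proof.* The running maximum is nonexpansive in the maximum norm on each $[0,t]$. The equation is therefore a contraction in an exponentially weighted maximum norm. This gives existence, uniqueness and continuous dependence, and Gronwall's lemma gives (4.8). If $r\le0$, then $P=0$ is the solution. The right side is nondecreasing, dominates the expression in parentheses, and is locally constant wherever it is strictly larger. This proves (4.7). ∎

**Lemma 4.4** (Correctors). *Let $Q\in C^\infty(I\times\mathbb R^{n-1})$ have compact support in $I\times\{\theta>0\}$, with $Q(0)=0$. There are functions $\chi_j$ that are bounded in $H^1(I,V)$ and tend to zero in $H^1(I,H)$, with $\chi_j(0)=0$ and normal trace $\omega_j\,\mathcal GQ$, such that*

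$$c(\chi_j,\phi)=\iint\dot Q\,(\sigma_j-1)\,\phi_\nu\,dx'dt+o(1)\,\|\phi\|_{L^2(I,V)} \tag{4.9}$$

*uniformly in $\phi$.*

*Proof.* Let $F(\bar x)$ be a periodic function of $(x_1,x_n)$ that depends smoothly, in the norm $[\cdot]$, on a parameter $\bar x\in D'$, with compact support in $\bar x$. Put $F^\sharp(x)=F(x')(x_1,x_n)$. The pointwise inequality $|F|^2\le C\int|\partial_{\bar x_1}F|^2d\bar x_1$ gives

$$\|F^\sharp\|_{L^2}\le C\max_{\bar x}\,[\partial_{\bar x_1}F]. \tag{4.10}$$

Let $\zeta(t,\bar x)$ solve (4.6) for $Q(\cdot,\bar x)$. It is a smooth $Z$-valued function with $\zeta(0)=0$. Set

$$\chi_j=\eta\,(\mathcal C_j\zeta)^\sharp.$$

This has the asserted trace, since $\mathcal GQ$ is real.

Call a sequence *concentrating* if it is bounded in $L^2$ and tends to zero in $L^2(\{x_n>\delta\})$ for each $\delta>0$. On the collar, $\|v\|_{L^2(\{x_n<\delta\})}\le C\delta^{1/2}\|v\|_V$. So the pairing of a concentrating sequence with $v$ is $o(1)\|v\|_V$.

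By (4.3), (4.10) and the chain rule, $\chi_j$ and $\nabla\chi_j-(\nabla\mathcal C_j\zeta)^\sharp$ tend to zero in $L^2$, and $(\nabla\mathcal C_j\zeta)^\sharp$ is concentrating. These statements are uniform in $t$. They persist if $\zeta$ is replaced by a derivative in $t$ or $\bar x$. This proves the bounds on $\chi_j$.

It also allows us to drop the lower order terms and to freeze the coefficients at $x_n=0$:

$$a(\chi_j,v)+b(\dot\chi_j,v)=\int\Sigma_j^\sharp:\nabla(\eta v)\,dx+o(1)\|v\|_V,$$

where

$$\Sigma_j(\bar x)=\mathbb A(\bar x,0)\nabla\mathcal C_j\zeta+\mathbb B(\bar x,0)\nabla\mathcal C_j\dot\zeta.$$

Fix $\bar x$. The time derivative of (4.6) states that the $m$-th Fourier mode of $\Sigma_j$ is divergence free in $(x_1,x_n)$ and has the outer traction

$$2\kappa^{-1}\dot Q\,jm\,\hat\omega_m\cos(jmx_1)\,\nu.$$

By Lemma 4.1 these tractions sum to $\dot Q(\sigma_j-1)\nu$. We integrate by parts for finite Fourier sums and pass to the limit, using (4.10) in the interior and convergence in $H^{-1/2}_{loc}$ on the boundary. The result is

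$$\int\Sigma_j^\sharp:\nabla(\eta v)\,dx=\int\dot Q(\sigma_j-1)v_\nu\,dx'-\sum_{i<n}\int(\partial_{\bar x_i}\Sigma_j\,e_i)^\sharp\cdot\eta v\,dx.$$

The last sum pairs $v$ with concentrating sequences, which proves (4.9). ∎

### 4.4 The Limit Problem

Let $y$ be a ridge limit. By Lemma 4.2, the penetration

$$r=y_\nu-\psi=(g-1)/\theta$$

is continuous on $I\times\{\theta>0\}$ and negative outside a compact subset. It satisfies $r(0)\le0$ and $r\le\varepsilon/(2\theta)$. Define

$$P(\cdot,x')=\mathcal P[r(\cdot,x')]\ \text{ if }\theta(x')>0,\qquad P(\cdot,x')=0\ \text{ otherwise}. \tag{4.11}$$

Then $P$ is continuous and has compact support in $I\times\{\theta>0\}$.

**Theorem 4.5** (Homogenized Contact Force). *The residual of a ridge limit satisfies*

$$\langle\lambda,\varphi v\rangle=-\iint\dot\varphi\,P\,v_\nu\,dx'dt\qquad\text{for all }v\in V,\ \varphi\in C_c^\infty([0,T)). \tag{4.12}$$

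*Proof. Step 1: A comparison function.* Choose a compact set $D_1\subset\{\theta>0\}$ such that $r<0$ outside its interior. Extend $P$ by zero to negative times and convolve it with a nonnegative mollifier supported in $\{t>0\}$. This gives smooth functions $Q$ supported in $I\times D_1$, with $Q(0)=0$ and $\dot Q\ge0$.

As the mollifier shrinks, $Q\to P$ uniformly and $\dot Q\,dt\,dx'\to dP\,dx'$ weakly as measures. Given $\delta>0$, we can therefore use (4.7) to fix $Q$ with

$$|Q-P|\le\delta,\qquad r-\mathcal GQ\le\delta,\qquad\iint\varphi_0\,(\mathcal GQ-r)\,\dot Q\le\delta. \tag{4.13}$$

Let $\chi_j$ be its correctors. The function $\pi_j=\gamma\eta\nu-\xi_j$ has normal trace $\gamma\beta_j\ge0$. Put

$$z_j=y-\chi_j-2\delta\,\gamma\eta\nu+\frac\varepsilon2\pi_j.$$

Since $-L^{-1}\log2\le\omega_j\le1$, we have on $I\times D_1$, for large $j$,

$$r-\omega_j\mathcal GQ=\beta_jr+\omega_j(r-\mathcal GQ)\le\frac{\varepsilon\beta_j}{2\theta}+2\delta.$$

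Outside $D_1$ the left side equals $r<0$. As $\theta\le1$, it follows that $z_{j,\nu}\le\psi+\varepsilon\beta_j/\theta$. So $z_j$ is admissible for $\psi_j$.

*Step 2: The main estimate.* Put $w_j=y_j-y+\chi_j$. Testing (2.2) with $z_j$ and $\varphi_0$ gives

$$\frac\varepsilon2\langle\lambda_j,\varphi_0\pi_j\rangle\le\langle\lambda_j,\varphi_0w_j\rangle+C\delta.$$

Here and below, $C$ is independent of $\delta$. The traces of $w_j$ tend to zero in $L^2$, so (3.3) and (4.9) yield

$$\langle\lambda_j,\varphi_0w_j\rangle=-c(w_j,\varphi_0w_j)+\iint\varphi_0\,\dot Q\,\sigma_j\,w_{j,\nu}+o(1).$$

On the crests, $y_{j,\nu}\le\psi$ and $\omega_j=1$, and therefore $w_{j,\nu}\le\mathcal GQ-r$. The function $\varphi_0\dot Q(\mathcal GQ-r)$ is continuous, and $\sigma_j\to1$ weakly as measures. By (4.13), the upper limit of the double integral is at most $\delta$. With (2.4) and $w_j(0)\to0$ in $V$, we obtain

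$$\limsup_j\Big(\frac\varepsilon2\langle\lambda_j,\varphi_0\pi_j\rangle+\frac12\int_0^Tb(w_j,w_j)\,dt\Big)\le C\delta. \tag{4.14}$$

The first term is nonnegative by (2.3) and does not depend on $\delta$. Hence it tends to zero.

*Step 3: Identification.* By density we may assume that $v$ is smooth near $\operatorname{supp}(\gamma\eta)$. On $\{\theta>0\}$, the normal trace of $v-v_\nu\xi_j$ is $v_\nu\beta_j$. So (2.3) gives

$$|\langle\lambda_j,\varphi(v-v_\nu\xi_j)\rangle|\le C\langle\lambda_j,\varphi_0\pi_j\rangle\to0.$$

We also have $\langle\lambda_j,\varphi v\rangle\to\langle\lambda,\varphi v\rangle$. Applying (3.3) and (4.9) to $\varphi v_\nu\xi_j$, we find

$$\langle\lambda,\varphi v\rangle=-c(w_j,\varphi v_\nu\xi_j)+\iint\varphi\,\dot Q\,v_\nu\,(\sigma_j-1)\omega_j+o(1).$$

In the first term we integrate the viscous part by parts in time. By (4.14), that term is at most $C\delta^{1/2}+o(1)$ in modulus. In the second term, $(\sigma_j-1)\omega_j=\sigma_j-\omega_j\to1$ weakly as measures. Therefore

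$$\Big|\langle\lambda,\varphi v\rangle+\iint\dot\varphi\,Q\,v_\nu\Big|\le C\delta^{1/2}.$$

Letting $\delta\to0$ proves (4.12). ∎

The contact law (4.8) is Lipschitz for the maximum norm in time. The linear equation gains only half a time derivative on the boundary, which just fails to control that norm. The loss is logarithmic, and this suffices for uniqueness.

**Theorem 4.6** (Uniqueness of Ridge Limits). *Two ridge limits with the same data coincide.*

*Proof.* Let $w$ be their difference, and let $M=P-\tilde P$ be the difference of their impulses (4.11). Subtract the two identities (4.12) and integrate by parts in time. This gives $w(0)=0$ and, for almost all $t$,

$$(\dot w,v)+b(w,v)+a\Big(\int_0^tw\,ds,\,v\Big)=-\int Mv_\nu\,dx'\qquad\text{for all }v\in V. \tag{4.15}$$

Write $\|\cdot\|$ for the norm of $L^2(\{\theta>0\})$ and set $\Phi(t)=\int_0^t\|M(s)\|^2ds$.

Fix $t_1\in I$. Replace $M$ by $1_{[0,t_1]}M$ and solve (4.15) on $(0,\infty)$. This is the linear Kelvin–Voigt equation for $\int_0^tw$. Its unique solution has $w\in L^2((0,\infty),V)$ and agrees with the original $w$ on $[0,t_1]$. Taking Laplace transforms at $p=1+i\mu$, and using the Hermitian extensions of the forms, we get

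$$p\|\hat w\|_H^2+b(\hat w,\hat w)+p^{-1}a(\hat w,\hat w)=-\int\hat M\,\overline{\hat w_\nu}\,dx'.$$

The real part bounds $\|\hat w\|_V^2$, and the equation then bounds $|p|\|\hat w\|_H^2$. With (1.1),

$$|p|^{1/2}\|\hat w_\nu\|^2\le C\big(|p|\|\hat w\|_H^2+\|\hat w\|_V^2\big)\le C\|\hat M\|\,\|\hat w_\nu\|.$$

Thus $\|\hat w_\nu\|\le C|p|^{-1/2}\|\hat M\|$.

We have two bounds for $\hat M$. Plancherel's theorem gives $\int\|\hat M\|^2d\mu\le2\pi\Phi(t_1)$. Since $P$ and $\tilde P$ are bounded and monotone in time, we also have $\|\hat M\|\le C/|p|$, uniformly in $t_1$.

Let $\Lambda\ge2$. In the inversion formula, use the first bound and the Cauchy–Schwarz inequality for $|\mu|\le\Lambda$, and the second bound for $|\mu|>\Lambda$. By Minkowski's inequality,

$$\Big\|\max_{[0,t_1]}|w_\nu|\Big\|\le C\int_{\mathbb R}\|\hat w_\nu\|\,d\mu\le C\big(\Phi(t_1)\log\Lambda\big)^{1/2}+C\Lambda^{-1/2}.$$

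Now (4.8) implies

$$\Phi'(t_1)=\|M(t_1)\|^2\le C\big(\Phi(t_1)\log\Lambda+\Lambda^{-1}\big).$$

Where $\Phi>0$, the choice $\Lambda=2+1/\Phi$ gives $\Phi'\le C\Phi\log(2+1/\Phi)$. Since $\Phi(0)=0$ and

$$\int_0^1\frac{ds}{s\log(2+1/s)}=\infty,$$

we conclude that $\Phi=0$. Hence $M=0$, and (4.15) gives $w=0$. ∎

## 5 Well-Posedness and Optimal Control for Generic Obstacles

We now return to arbitrary $\psi\in\Psi$. We first construct the control-to-state operator and then pass to the limit in the control problems.

### 5.1 Solutions of the State Problem

For $R\in\mathbb N$, let $\mathcal O_R$ be the set of all $\psi\in\Psi$ with the following property. Whenever $y,\tilde y$ are weak solutions for the same pair $(\psi,\mathbf d)$, and $\|\mathbf d\|_{\mathcal D}$, $\|y\|_Y$, $\|\tilde y\|_Y$ are at most $R$, then

$$\|y-\tilde y\|_{L^2(I,H)}<1/R.$$

**Lemma 5.1** (Approximate Uniqueness). *The set $\mathcal O_R$ is open and dense in $\Psi$.*

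*Proof.* Let $\psi_j\notin\mathcal O_R$ converge to $\psi$. For each $j$ choose data and two solutions that violate the defining property. By Theorem 3.3, a subsequence converges to two solutions for $\psi$ with common data. The norm bounds persist, and the distance remains at least $1/R$. So the complement of $\mathcal O_R$ is closed.

The gap functions with smooth, compactly supported $\theta$ are dense in $\Psi$. Take one of them, fix $\varepsilon>0$, and choose $\kappa$ by Lemma 4.2. Suppose infinitely many of the ridged obstacles (4.1) lay outside $\mathcal O_R$. Lemma 3.2 would then produce two ridge limits with the same data at distance at least $1/R$, contrary to Theorem 4.6. So $\psi_j\in\mathcal O_R$ for large $j$. Since $\operatorname{dist}(\psi_j,\psi)\le2\varepsilon$, the set $\mathcal O_R$ is dense. ∎

**Theorem 5.2** (Generic Well-Posedness). *Under Assumption 2.1 there is a dense $G_\delta$ set $\Psi_0\subset\Psi$, consisting of gap functions that are finite on $\Gamma_C$, with the following properties. Let $\psi\in\Psi_0$, $T>0$, and $\mathbf d\in\mathcal D$ with $y_{ini}\in K_\psi$.*

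1. *There is exactly one weak solution $y$ for $(\psi,\mathbf d)$.*
2. *If $\mathbf d_j\rightharpoonup\mathbf d$ and $y_{ini,j}\in K_\psi$, the weak solutions for $(\psi,\mathbf d_j)$ converge to $y$ in $X$.*
3. *If $\tau_j\to0$, $\psi_j\to\psi$ in $\Psi$, $\mathbf d_j\rightharpoonup\mathbf d$ and $y_{ini,j}\in K_{\psi_j}$, the discrete solutions for $(\psi_j,\mathbf d_j)$ converge to $y$ in $X$.*

*Proof.* Finiteness on a given compact subset of $\Gamma_C$ is an open and dense condition. Let $\Psi_0$ consist of the gap functions that are finite on $\Gamma_C$ and belong to $\mathcal O_R$ for all $R\in\mathbb N$ and all rational $T>0$. By Lemma 5.1 and Baire's theorem, this is a dense $G_\delta$ set.

A solution exists by Theorem 3.3. For rational $T$, any two solutions satisfy the bounds in the definition of $\mathcal O_R$ for all large $R$, so they coincide. Restrictions of weak solutions to shorter time intervals are weak solutions, which gives uniqueness for every $T$.

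By uniqueness, every solution obeys the bound of Theorem 3.3. That theorem therefore applies to every subsequence in parts 2 and 3, and part 1 identifies the limit. ∎

### 5.2 Convergence of Optimal Controls

Fix $\psi\in\Psi_0$ and data as in Theorem 5.2. Let $U=L^2(I,H)$, and let $U_\tau$ be the subspace of functions that are constant on each $I_k$. For $u\in U$, let $S(u)$ and $S_\tau(u)$ be the weak and the discrete solution with volume force $f_\Omega+u$. For $\alpha>0$ we consider the problems

$$\min_{u\in U}J(u)=\mathcal F(S(u))+\frac\alpha2\|u\|_U^2,\qquad\min_{u\in U_\tau}J_\tau(u)=\mathcal F_\tau(S_\tau(u))+\frac\alpha2\|u\|_U^2. \tag{5.1}$$

We assume that $\mathcal F,\mathcal F_\tau:X\to[0,\infty)$ are continuous, and that $\mathcal F_\tau(y_\tau)\to\mathcal F(y)$ whenever $\tau\to0$ and $y_\tau\to y$ in $X$. This covers the tracking functionals of [12], including the trapezoidal rule and the final time observation, for targets in $C(I,H)$.

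**Theorem 5.3** (Convergence of the Control Problems). *In this setting the following holds.*

1. *$S_\tau(u)\to S(u)$ in $X$ as $\tau\to0$, uniformly on bounded subsets of $U$.*
2. *Both problems in (5.1) have minimizers, and $\min J_\tau\to\min J$.*
3. *Every sequence of discrete minimizers with $\tau\to0$ has a subsequence that converges strongly in $U$ to a minimizer of $J$. The corresponding states converge in $X$.*
4. *Every strict local minimizer of $J$ is a strong limit of local minimizers of $J_\tau$.*

*Proof.* If $u_\tau\rightharpoonup u$, then $S_\tau(u_\tau)$ and $S(u_\tau)$ both converge to $S(u)$ by Theorem 5.2. Weak compactness of balls gives part 1.

The operator $S$ maps weakly convergent sequences to convergent ones. For fixed $\tau$ so does $S_\tau$, since each time step is Lipschitz with respect to loads in $V^*$, and $H$ embeds compactly into $V^*$. The direct method yields minimizers.

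Let $\bar u_\tau$ minimize $J_\tau$. These controls are bounded, because $J_\tau(\bar u_\tau)\le J_\tau(0)\to J(0)$. Let $\bar u$ be the weak limit of a subsequence, and let $\Pi_\tau$ be the orthogonal projection onto $U_\tau$. For every $u\in U$,

$$J(\bar u)\le\liminf J_\tau(\bar u_\tau)\le\limsup J_\tau(\bar u_\tau)\le\lim J_\tau(\Pi_\tau u)=J(u).$$

So $\bar u$ is a minimizer, and the choice $u=\bar u$ shows that the values converge. The state terms converge separately, so $\|\bar u_\tau\|_U\to\|\bar u\|_U$ and the convergence is strong. This proves parts 2 and 3.

For part 4, repeat the argument on a closed ball, centered at the given point, in which that point is the only minimizer. The discrete minimizers in this ball converge strongly to its center. For small $\tau$ they lie in its interior and are local minimizers of $J_\tau$. ∎

## 6 Conclusion and Outlook

Under Assumption 2.1, every gap function in $\Psi$ can be changed by an arbitrarily small amount so that dynamic viscoelastic contact becomes well posed for all data in $\mathcal D$ with admissible initial displacement. The contact condition remains exactly unilateral. For such obstacles the time continuous control problem has a control-to-state operator and is the limit of the problems studied in [12].

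The argument is qualitative. It gives no rate of convergence and no Lipschitz bound for $S$, and we have not passed to the limit in the strong stationarity conditions. The proof of Lemma 4.2 uses both the $H^2$ regularity of the initial displacement and the blow-up of the gap at the edge of $\Gamma_C$, and we do not know whether either can be dropped. Finally, it remains open whether the discrete optimal controls converge for a prescribed smooth obstacle.
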